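\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\Wb}{\overline{W}}

\begin{document}
\title{On the Price of Truncating the Age of Information\\ in Whittle's Index Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask what is lost when a scheduler designed for the age of information truncated at a cap $L$ is judged on the true age. Maatouk, Kriouile, Assaad and Ephremides used this truncation to prove, under a recurrence assumption, that Whittle's index policy is asymptotically optimal when a fixed fraction of $N$ users, divided into finitely many classes, can transmit over unreliable channels. We show that the answer is governed by one number $\kappa$: the Lagrange multiplier of the truncated problem divided by the largest index of the least reliable class. For non-degenerate parameters, the following holds for the policies that solve the Bellman equation of the truncated problem and, under the recurrence assumption, for Whittle's index policy. If $\kappa>1$, the true age per user grows at least exponentially with $N$. If $\kappa<1$, it is asymptotically within a factor $1+\min\{c_*\kappa^2,1/15\}$ of the optimum, where $c_*=0.4067\ldots$, whatever the number of classes and their channels. We construct two-class networks which show that $c_*$ cannot be lowered, and one with $\kappa<1$ on which every asymptotically optimal policy for the truncated age loses a factor above $1+1/22$. We also locate the critical cap at which $\kappa$ falls below one.
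\end{abstract}

\section{Introduction}
Monitoring and control applications need the data held by a receiver to be recent. The Age of Information (\textbf{AoI}) \cite{kaul} expresses this need as the time elapsed since the newest delivered update was generated. A basic question is how to keep the average age low when only $M$ of $N$ users may transmit in each slot and transmissions can fail.

This question is a restless bandit problem \cite{whittle,weber}. Kadota et al.\ \cite{kadota} proved that serving the oldest user is optimal in symmetric networks, and proposed Whittle's index policy for asymmetric ones. Maatouk et al.\ \cite{maatouk} then established its optimality in the many-users regime, first locally and then globally under a recurrence assumption. To work with a finite state space, they replaced the age $\Delta$ by $\min(\Delta,L)$ and derived the index of this truncated metric. Kriouile et al.\ \cite{kriouile} later analyzed a different policy, built on the untruncated index, for two classes and under a condition on $M/N$. For finite-state bandits, the gap to the relaxed problem is now known to be exponentially small in $N$ in non-degenerate cases. This holds for Whittle's index policy under a uniform global attractor condition \cite{gast}, and for a more elaborate policy under local stability \cite{hong}.

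Truncation is also a standard step in computing schedules \cite{hsu,wang}. It is justified by letting $L$ grow in a fixed network. In that limit the optimal values converge \cite{hsu,sennott}, and error bounds are available in related models \cite{zanni}. The results of \cite{maatouk}, however, fix $L$ and let $N$ grow. To our knowledge, no earlier work determines the true age of the resulting policies in this regime, or how large $L$ has to be. We answer both questions, and thereby find how far the guarantee of \cite{maatouk} extends to the true age. Our contributions are as follows. The non-degeneracy conditions that they require are given in Section III-B.
\begin{itemize}
\item We identify a ratio $\kappa$, computed from the truncated relaxed problem, that is non-increasing in $L$. We give explicit bounds on the critical cap at which it falls below one.
\item For $\kappa>1$, we prove a lower bound for every policy and every $N$: the true age is at least a constant divided by the gap achieved on the truncated age. Thus, a faster convergence rate for the truncated age forces a larger true age. The true age is at least exponential in $N$ for every optimal policy of the truncated problem and, under the recurrence assumption, for Whittle's index policy.
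\item For $\kappa<1$, we find the limit of the true age for the policies that solve the truncated Bellman equation and, under the recurrence assumption, for Whittle's index policy. We prove that it is within a factor $1+\min\{c_*\kappa^2,1/15\}$ of the optimum. This holds even when the truncated age is a vanishing fraction of the true age.
\item We show that $c_*=0.4067\ldots$ is best possible, on networks for which we prove the recurrence assumption. We also show that no asymptotically optimal policy for the truncated age can guarantee a factor $1+1/22$ for all $\kappa<1$.
\end{itemize}
Section II describes the model. Section III introduces the relaxed problem and the critical cap. Sections IV and V treat caps below and above the critical one. Section VI works out a numerical example, and Section VII concludes.

\section{System Model}
\subsection{Network description}
We use the model of \cite{maatouk}. In each slot $t=0,1,\ldots$, a central entity schedules at most $M=\alpha N$ of $N$ users, where $0<\alpha<1$. The users form $K$ classes, and class $k$ has $\gamma_kN>0$ users. A transmission of class $k$ succeeds with probability $p_k$, independently of everything else. We write $q_k=1-p_k$ and order the classes so that
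\[
1\ge p_1>\cdots>p_K>0 .
\]
A \emph{network} is a choice of $\alpha$, $(\gamma_k)$ and $(p_k)$. Limits in $N$ are taken along the values for which $\alpha N$ and all $\gamma_kN$ are integers.

\subsection{The two age metrics}
The \emph{true age} $\Delta(t)$ of a user becomes $1$ after a successful transmission and otherwise increases by one. Given a cap $L\ge2$, its \emph{truncated age} is $\min(\Delta(t),L)$. The initial ages are arbitrary elements of $\{1,\ldots,L\}$. For a causal policy $\pi$, let
\begin{equation}
C_L^{\pi,N}=\limsup_{\tau\to\infty}\frac1{N\tau}\sum_{t=0}^{\tau-1}\sum_{v=1}^N\E^\pi\big[\min(\Delta_v(t),L)\big],
\end{equation}
and let $C_\infty^{\pi,N}$ be the same quantity without truncation. Both are costs per user.

\subsection{Problem formulation}
Let $C_L^{PP,N}$ and $C_\infty^{PP,N}$ be the infima of these costs over all causal policies. Policies $\pi_N$ are \emph{asymptotically optimal for the truncated age} if $C_L^{\pi_N,N}-C_L^{PP,N}\to0$. Our goal is to evaluate $C_\infty^{\pi_N,N}/C_\infty^{PP,N}$ for such policies.

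Besides Whittle's index policy, we consider exact solutions of the truncated problem. This problem is a finite Markov decision process whose state $s$ is the vector of truncated ages. It is weakly communicating, since $s$ depends only on the last $L$ slots. Hence, the equation
\begin{equation}\label{bellman}
C_L^{PP,N}+h(s)=\frac1N\sum_{v=1}^Ns_v+\min_u\E[h(s')\mid s,u]
\end{equation}
has a solution $h$ \cite[Ch.~8--9]{puterman}, where $u$ ranges over the feasible decisions and $s'$ is the next state. We call a stationary policy that attains the minimum in every state a \emph{Bellman policy}.

\section{Relaxed Problem and Critical Cap}
\subsection{Relaxed problem}
We write the relaxation of \cite{whittle,maatouk} in a form that covers both metrics. For $a\in[0,1]$, define
\begin{equation}\label{tails}
r_1^k(a)=1,\qquad r_{j+1}^k(a)=r_j^k(a)-p_k\min\{r_j^k(a),a\}.
\end{equation}
In the fluid limit, this is the proportion of class $k$ with age at least $j$ when its oldest fraction $a$ is scheduled in each slot. For $L$ finite or infinite, let
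\[
f_L^k(a)=\sum_{j=1}^Lr_j^k(a),\qquad
\Phi_L(\ba)=\sum_{k=1}^K\gamma_kf_L^k(a_k),\qquad
C_L^{RP}=\min_{\ba\in\mathcal A}\Phi_L(\ba),
\]
where $\mathcal A=\{\ba\in[0,1]^K:\sum_k\gamma_ka_k\le\alpha\}$. The function $\Phi_\infty$ may be infinite. It is lower semicontinuous, being a sum of non-negative continuous functions. The next proposition is standard in substance.
\begin{proposition}\label{prop:rp}
For every $N$ and every causal policy $\pi$, there is an $\ba\in\mathcal A$ such that both $C_L^{\pi,N}\ge\Phi_L(\ba)$ and $C_\infty^{\pi,N}\ge\Phi_\infty(\ba)$. Moreover, $C_L^{PP,N}\to C_L^{RP}$ and $C_\infty^{PP,N}\to C_\infty^{RP}$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:rp}.
\end{IEEEproof}

\subsection{Whittle's index and the relaxed solution}
Let $T_k(l)=1+p_k(l-1)$, with $1/T_k(\infty)=0$. If $1/T_k(i+1)\le a\le1/T_k(i)$, then (\ref{tails}) gives
\[
r_j^k(a)=1-(j-1)p_ka\quad(j\le i+1),\qquad
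r_j^k(a)=(1-ip_ka)q_k^{\,j-i-1}\quad(j>i+1).
\]
Summing over $j$, we find that on this interval
\begin{equation}\label{finf}
f_\infty^k(a)=i+\frac1{p_k}-V_i^ka,\qquad
V_i^k=\frac{p_ki(i-1)}2+i=\frac{T_k(i)T_k(i+1)-q_k}{2p_k},
\end{equation}
and that $f_L^k$ is affine with slope $-W_i^k$, where
\begin{equation}\label{index}
W_i^k=\begin{cases}V_i^k-iq_k^{\,L-i}&\text{if }i\le L-1,\\ p_kL(L-1)/2&\text{if }i\ge L-1.\end{cases}
\end{equation}
Here $W_i^k$ is the Whittle's index of \cite{maatouk}, and $V_i^k$ is the untruncated index \cite{kadota,kriouile}. We have $W_{i+1}^k-W_i^k=(1+ip_k)(1-q_k^{L-i-1})>0$ for $i\le L-2$, so $f_L^k$ is convex, as is $f^k_\infty$. We set $W_0^k=0$. \emph{Whittle's index policy} (WI) schedules the $M$ users with the largest indices (\ref{index}). Ties are broken by any causal rule.

For $w\ge0$, let $l_k(w)=\min\{i:W_i^k>w\}$, which may be infinite, and let
\begin{equation}
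D(w)=\sum_{k=1}^K\frac{\gamma_k}{T_k(l_k(w))},\qquad W^*=\min\{w:D(w)\le\alpha\}.
\end{equation}
The multiplier $W^*$ is positive and equals one of the indices. \emph{Throughout the paper, except in Proposition \ref{prop:cap}, we assume that only one class $m$ has $W^*$ among its indices.}

Set $a_k^*=1/T_k(l_k(W^*))$ for $k\ne m$, and choose $a_m^*$ so that $\sum_k\gamma_ka_k^*=\alpha$. If $i_*$ is the first age with $W_{i_*}^m=W^*$, then
\begin{equation}\label{marg}
1/T_m(l_m(W^*))\le a_m^*<1/T_m(i_*).
\end{equation}
Each $a_k^*$ minimizes $f_L^k(a)+W^*a$, uniquely so for $k\neq m$. Therefore, $\ba^*$ is the unique minimizer of $\Phi_L$ on $\mathcal A$.
\begin{definition}
The cap $L$ is \emph{regular} if, in addition, $D(W^*)<\alpha$. Equivalently, both inequalities in (\ref{marg}) are strict.
\end{definition}
This is the non-singularity condition of \cite{gast}. If $\alpha$ is not a sum of some of the $\gamma_k$, then every cap is regular for almost every $(p_k)$. Indeed, the exceptions satisfy one of countably many non-trivial polynomial equations.

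Let $\bZ^N(t)$ list the proportions of users in each class and truncated age. Let $\bz^*$ be the vector in which class $k$ has mass $\gamma_kr_j^k(a_k^*)$ on the ages $j,\ldots,L$. Let $\Omega_\epsilon$ be the Euclidean ball of radius $\epsilon$ around $\bz^*$. Some of our statements on WI use the following assumption, and they say so explicitly.
\begin{assumption}[Recurrence \cite{maatouk}]\label{ass}
For every $\epsilon>0$, there is an $M_\epsilon<\infty$ such that, under WI, for all large $N$ and after any history, the expected time until $\bZ^N$ is in $\Omega_\epsilon$ is at most $M_\epsilon$.
\end{assumption}
The ages $L-1$ and $L$ have the same successors. Hence, when no two classes share an index, $\bZ^N$ is a Markov chain whose law does not depend on the tie-breaking rule.

\subsection{Price of truncation and critical cap}
\begin{definition}
Let $\Wb=p_KL(L-1)/2$ be the largest index of class $K$. The \emph{saturation ratio} and the \emph{price of truncation} are
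\begin{equation}
\kappa=\frac{W^*}{\Wb},\qquad P=\frac{\Phi_\infty(\ba^*)}{C_\infty^{RP}}\in[1,\infty].
\end{equation}
\end{definition}
No policy that is asymptotically optimal for the truncated age can avoid this price.
\begin{proposition}\label{prop:lower}
If the policies $\pi_N$ are asymptotically optimal for the truncated age, then $\liminf_NC_\infty^{\pi_N,N}/C_\infty^{PP,N}\ge P$.
\end{proposition}
\begin{IEEEproof}
Proposition \ref{prop:rp} provides vectors $\ba^N$ with $\Phi_L(\ba^N)\to C_L^{RP}$ and $C_\infty^{\pi_N,N}\ge\Phi_\infty(\ba^N)$. Uniqueness gives $\ba^N\to\ba^*$, and lower semicontinuity concludes the proof.
\end{IEEEproof}
We next describe how $\kappa$ depends on the cap. Let
\[
\Lambda=\frac1\alpha\sum_{k=1}^K\frac{\gamma_k}{\sqrt{p_kp_K}}.
\]
\begin{proposition}[Critical Cap]\label{prop:cap}
In every network, $\kappa$ is non-increasing in $L$, and
\[
\kappa\le\frac{\big(\Lambda+1/(2\sqrt{p_K})\big)^2}{L(L-1)}.
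\]
Hence, there is a critical cap $L_c\ge3$ such that $\kappa<1$ if and only if $L\ge L_c$. It satisfies
\[
\Lambda-\frac1{p_K}\le L_c\le\Lambda+\frac1{2\sqrt{p_K}}+2 .
\]
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:cap}.
\end{IEEEproof}
In particular, $L_c/\Lambda\to1$ as $\alpha\to0$ with the classes fixed.

\section{Below the Critical Cap}
\subsection{A lower bound for all policies}
When $\kappa>1$, the relaxed solution never serves class $K$. A policy must therefore depart from it to keep the true age finite. The next theorem quantifies this conflict.
\begin{theorem}\label{thm:tradeoff}
If $\kappa>1$, then for every $N$ and every causal policy $\pi$,
\begin{equation}
C_\infty^{\pi,N}\ge\frac{\gamma_K^2(\kappa-1)L(L-1)}{4\,\big(C_L^{\pi,N}-C_L^{RP}\big)},
\end{equation}
where the right-hand side is infinite if its denominator vanishes.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:tradeoff}.
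\end{IEEEproof}

\subsection{Exponential growth of the true age}
To apply Theorem \ref{thm:tradeoff}, we need the rate at which the gap closes. Let $H(t)$ be the number of users with index above $W^*$, and $G(t)$ the number with index at least $W^*$. We call slot $t$ \emph{normal} if $H(t)<M<G(t)$ and $M$ users with the largest indices are scheduled. The next proposition is the counterpart, for our multi-class model, of the results of \cite{gast,hong}. We use it as a tool and give a direct proof.
\begin{proposition}\label{prop:exp}
Let the cap be regular. There is a $c>0$ such that the following holds for all large $N$.
\begin{enumerate}
\item $C_L^{PP,N}-C_L^{RP}\le e^{-cN}$.
\item Under Assumption \ref{ass}, $C_L^{WI,N}-C_L^{RP}\le e^{-cN}$, and the long-run expected fraction of slots that are not normal under WI is at most $e^{-cN}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
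See Appendix \ref{app:exp}.
\end{IEEEproof}
\begin{theorem}[Exponential Growth]\label{thm:blow}
Let the cap be regular. In each of the following cases, there is a $c>0$ such that $C_\infty^{\pi_N,N}\ge e^{cN}$ for all large $N$:
\begin{enumerate}
\item $\kappa>1$, and $\pi_N$ is any optimal policy of the truncated problem;
\item $\kappa>1$, Assumption \ref{ass} holds, and $\pi_N$ is WI with any tie-breaking rule;
\item $\kappa=1$, Assumption \ref{ass} holds, and $\pi_N$ is WI with ties broken by a fixed order on the users.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:blow}.
\end{IEEEproof}
\begin{remark}
At $\kappa=1$, no tie-breaking rule restores a guarantee that is uniform over networks. Take $K\ge2$ and let $\alpha$ decrease to $D(\Wb)>0$. Then $\kappa=1$ and $a_K^*\to0$, while $C_\infty^{RP}$ stays bounded. Hence, $P\to\infty$, and Proposition \ref{prop:lower} applies.
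\end{remark}

\section{Above the Critical Cap}
\subsection{Limit of the true age}
When $\kappa<1$, the relaxed solution starts serving every user before its age reaches the cap. This alone does not control the true age. Indeed, a policy could abandon one user at a cost of only $O(1/N)$ in the truncated metric. We show that the policies of interest do not behave in this way.
\begin{theorem}\label{thm:limit}
Let the cap be regular, with $\kappa<1$, and let $\sigma=\alpha-D(W^*)$.
\begin{enumerate}
\item Without Assumption \ref{ass}, and for any tie-breaking rule, $C_\infty^{WI,N}\le7L/(p_K\sigma^2)$ for all $N$.
\item If the $\pi_N$ are Bellman policies, then $C_\infty^{\pi_N,N}/C_\infty^{PP,N}\to P$.
\item The same limit holds for WI whenever it is asymptotically optimal for the truncated age, and in particular under Assumption \ref{ass}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:limit}.
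\end{IEEEproof}

\subsection{A universal bound on the price}
Truncation lowers the index by $iq_k^{L-i}$, which can be almost all of $V_i^k$ even when $\kappa<1$. Nevertheless, the price is uniformly small. Define
\begin{equation}\label{cstar}
c_*=\max_{y>0}\frac{y^4e^{-y}}{12(1-e^{-y})^2}=0.4067\ldots
\end{equation}
The maximum is attained at the root $y_*\approx3.83$ of $y\coth(y/2)=4$. The proofs use only that $y_*>3$ and $c_*>0.4$; the latter follows by taking $y=4$.
\begin{theorem}[Price of Truncation]\label{thm:price}
For every network and every cap with $\kappa<1$,
\begin{equation}
P\le1+\min\Big\{c_*\kappa^2,\frac1{15}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:price}.
\end{IEEEproof}
Since $\Lambda\ge1/\sqrt{p_K}$, Proposition \ref{prop:cap} gives $P-1=O((\Lambda/L)^4)$ for $L\ge L_c$, with an absolute constant. Combining Theorems \ref{thm:blow}--\ref{thm:price}, we also see that one unit of cap separates the two behaviors.
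\begin{corollary}
Suppose that the caps $L_c-1$ and $L_c$ are regular and satisfy Assumption \ref{ass}, and that WI breaks ties by a fixed order. With cap $L_c-1$, its true age per user is at least exponential in $N$. With cap $L_c$, it is asymptotically at most $16/15$ times the optimum.
\end{corollary}
\begin{remark}
Theorem \ref{thm:price} does not rest on the two metrics being close. Take two classes of equal size, $\alpha=3/4$, $p_1>1/2$ and $p_2\to0$. Then $D(3)<3/4$, so $W^*\le3$. With $L=\lceil p_2^{-2/3}\rceil$, we get $\kappa\to0$ and $P\to1$. Yet the truncated age is at most $L=o(1/p_2)$, while the true age per user is at least $1/(2p_2)$.
\end{remark}

\subsection{Tightness}
\begin{theorem}\label{thm:tight}
The bound of Theorem \ref{thm:price} has the following limits to improvement.
\begin{enumerate}
\item For every $c<c_*$, there are two-class networks and regular caps, with $\kappa$ arbitrarily small, such that Assumption \ref{ass} holds and
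\[
\lim_{N\to\infty}C_\infty^{WI,N}/C_\infty^{PP,N}=P>1+c\kappa^2 .
\]
\item There is a two-class network for which the cap $L=17$ is regular, $\kappa<1$ and $P>1+1/22$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:tight}.
\end{IEEEproof}
Thus, both the exponent $2$ and the constant $c_*$ are optimal. By Proposition \ref{prop:lower}, both lower bounds apply to every asymptotically optimal policy for the truncated age. We have not verified Assumption \ref{ass} for the second network. Its price is attained by Bellman policies, by Theorem \ref{thm:limit}.

\section{Numerical Example}
We consider the network of the second experiment of \cite{maatouk}, where $p_1=0.8$, $p_2=0.2$ and $\gamma_1=\gamma_2=\alpha=1/2$. The values below are evaluated from (\ref{finf}) and (\ref{index}); no simulation is involved.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$L$&regular&$\kappa$&$\ba^*$&$\Phi_\infty(\ba^*)$&$P$\\\hline
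$2,3$&no&$1$&$(1,0)$&$\infty$&$\infty$\\
$4,5$&yes&$1$&$(5/9,4/9)$&$4.358$&$1.093$\\
$6$&yes&$0.932$&$(4/9,5/9)$&$4.058$&$1.018$\\
$\ge7$&yes&$\le0.751$&$(5/13,8/13)$&$3.987$&$1$
\end{tabular}
\end{center}
The last row holds because $W_2^1<W_4^2<W_3^1$ for all $L\ge7$, and the untruncated indices are in the same order. Here $L_c=6$, and a cap of $7$ already removes the whole price.

\section{Conclusion}
We have determined, for regular caps, when optimality for the truncated age carries over to the true age in the many-users regime. For Bellman policies, and for Whittle's index policy under the recurrence assumption, the true age is at least exponential in $N$ if $\kappa>1$. If $\kappa<1$, it is asymptotically within a factor $1+c_*\kappa^2$ of the optimum, and $c_*$ is sharp. The supremum of the price over all networks with $\kappa<1$ lies between $1+1/22$ and $1+1/15$. We have not found its exact value.

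\appendices
\section{Proof of Proposition \ref{prop:rp}}\label{app:rp}
In Appendices \ref{app:rp}--\ref{app:limit}, constants in $O(\cdot)$ depend only on the network and the cap. We drop the class index when one class is considered.

Let $R_j(t)$ be the number of users of the class with true age at least $j$, and let $U_j(t)$ be the number of them that are scheduled. Given the past and the decision in slot $t$,
\begin{equation}\label{dyn}
R_{j+1}(t+1)=R_j(t)-\mathrm{Bin}(U_j(t),p),\qquad U_j(t)\le\min\{R_j(t),U_1(t)\}.
\end{equation}
Fix a window of $\tau$ slots. Let $\bar r_j$ and $\bar u_j$ be the expected time averages of $R_j/(\gamma N)$ and $U_j/(\gamma N)$ over it, and let $\bar a=\bar u_1$. The vector $\bar\ba$ belongs to $\mathcal A$. The average truncated age over the window is $\sum_k\gamma_k\sum_{j\le L}\bar r_j^k$, and the average true age is the same sum over all $j$. Averaging (\ref{dyn}) gives
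\begin{equation}\label{avg}
|\bar r_{j+1}-\bar r_j+p\bar u_j|\le1/\tau,\qquad\bar u_j\le\min\{\bar r_j,\bar a\}.
\end{equation}
The map $(r,a)\mapsto r-p\min(r,a)$ is non-decreasing in $r$, non-increasing in $a$, and $1$-Lipschitz in each variable. By induction on $j$,
\begin{equation}\label{dom}
\bar r_j\ge r_j(\bar a)-j/\tau .
\end{equation}
Letting $\tau\to\infty$ along a subsequence on which $\bar\ba$ converges proves the first claim. Note that (\ref{dom}) also holds with a single user in place of the class.

For the second claim, fix $\ba\in\mathcal A$. The \emph{dedicated policy} for $\ba$ schedules the $M_k=\lfloor a_k\gamma_kN\rfloor$ oldest users of each class $k$, so that $U_j^k=\min\{R_j^k,M_k\}$. The binomial variable in (\ref{dyn}) has variance at most $N$. By induction on $j$, from any initial state,
\begin{equation}\label{dedic}
\E\big|R_j^k(t)/(\gamma_kN)-r_j^k(a_k)\big|=O(j/\sqrt N)\qquad(t\ge j-1).
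\end{equation}
Hence, the truncated cost of this policy tends to $\Phi_L(\ba)$.

A minimizer of $\Phi_\infty$ has all $a_k>0$. Since $\min\{R_j^k,M_k\}\ge R_j^kM_k/(\gamma_kN)$, we have $\E R_{j+1}^k(t+1)\le(1-p_ka_k/2)\,\E R_j^k(t)$ for large $N$. The initial ages are at most $L$, so $\E R_j^k(t)\le N(1-p_ka_k/2)^{j-L}$ for all $t$. Dominated convergence in $j$ now shows that the true cost tends to $\Phi_\infty(\ba)$.

\section{Proof of Proposition \ref{prop:cap}}\label{app:cap}
We first show that $W_i/(L(L-1))$ does not increase when $L$ is replaced by $L+1$. For $i\ge L-1$, it already has its largest possible value $p/2$. For $i\le L-2$, the index grows by $ipq^{L-i}$, whereas
\[
W_i=pi\Big(\frac{i-1}2+\sum_{j=0}^{L-i-1}q^j\Big)\ge ipq^{L-i}\,\frac{L-1}2 .
\]
So $W_i$ is multiplied by at most $(L+1)/(L-1)$, as required. It follows that $D(wL(L-1))$ is non-increasing in $L$ for every $w$, and therefore so is $\kappa$. For $L=2$, every index is at least $\Wb$, so $\kappa\ge1$.

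Next, define $w$ by $\sqrt{2w}=\Lambda\sqrt{p_K}+1/2$. Suppose that $l=l_k(w)$ is finite, and let $T=T_k(l)$. By (\ref{finf}), $2p_kw<2p_kV_l^k\le(T+p_k/2)^2$. Hence,
\[
T\ge\sqrt{p_k}\,(\sqrt{2w}-1/2)=\Lambda\sqrt{p_kp_K}.
\]
This gives $D(w)\le\alpha$, so $W^*\le w$, which is the stated bound on $\kappa$. In particular, $\kappa<1$ as soon as $L-1\ge\Lambda+1/(2\sqrt{p_K})$, which yields the upper bound on $L_c$.

Finally, suppose that $\kappa<1$. Then $l=l_k(W^*)\le L-1$ for every $k$. Since $W_i^k\ge p_ki^2/2$ for $i\le L-1$, we have $p_k(l-1)^2\le2W_{l-1}^k\le2W^*<p_KL^2$. Therefore,
\[
T_k(l)\le1+L\sqrt{p_kp_K}\le(L+1/p_K)\sqrt{p_kp_K}.
\]
It follows that $\alpha\ge D(W^*)\ge\alpha\Lambda/(L+1/p_K)$, that is, $L\ge\Lambda-1/p_K$.

\section{Proof of Theorem \ref{thm:tradeoff}}\label{app:tradeoff}
Let $\ba$ be given by Proposition \ref{prop:rp}. Since $\sum_k\gamma_ka_k\le\alpha=\sum_k\gamma_ka_k^*$,
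\[
C_L^{\pi,N}-C_L^{RP}\ge\sum_k\gamma_k\big[f_L^k(a_k)+W^*a_k-f_L^k(a_k^*)-W^*a_k^*\big].
\]
Every bracket is non-negative. For class $K$, we have $a_K^*=0$, and all slopes of $f_L^K(a)+W^*a$ are at least $W^*-\Wb$. The gap is therefore at least $\gamma_K(\kappa-1)\Wb a_K$. On the other hand, (\ref{tails}) gives
\begin{equation}\label{inv}
f_\infty^k(a)\ge\sum_{j\ge0}(1-jp_ka)^+\ge\frac1{2p_ka}.
\end{equation}
Thus, $C_\infty^{\pi,N}\ge\gamma_K/(2p_Ka_K)$. Eliminating $a_K$ proves the theorem.

\section{Proof of Proposition \ref{prop:exp}}\label{app:exp}
We use the triangular structure found in \cite{maatouk}: near $\bz^*$, the classes other than $m$ evolve on their own, and class $m$ takes the remaining channels.
\begin{lemma}\label{lem:stay}
There is an $\epsilon>0$ such that, for large $N$, WI started in $\Omega_\epsilon$ has only normal slots during the first $J=\lceil e^{\epsilon^2N}\rceil$ slots, with probability at least $1/2$.
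\end{lemma}
\begin{IEEEproof}
Consider an auxiliary system in which a user outside class $m$ is scheduled exactly when its index exceeds $W^*$. Let $A(t)$ be the number of such users. Class $m$ receives $\min\{\gamma_mN,(M-A(t))^+\}$ channels, assigned by decreasing index. In this system,
\[
G=A+R_{i_*}^m,\qquad H=\begin{cases}A+R_{i_*+1}^m&\text{if }i_*\le L-2,\\A&\text{if }i_*=L-1.\end{cases}
\]
It can be coupled with WI for as long as $H<M<G$. So it suffices to prove these inequalities in the auxiliary system.

The users outside class $m$ are independent Markov chains, and the corresponding components of $\bz^*$ are invariant. A Markov kernel does not increase $\ell^1$ distances. Hence, $\E A(t)/N=\alpha-\gamma_ma_m^*+O(\epsilon)$ for all $t$.

We apply Hoeffding's inequality to $A(t)$ and, conditionally, to the binomial variables in (\ref{dyn}) for class $m$ and $j\le L-1$. With probability at least $1-2LJe^{-2\epsilon^2N}\ge1/2$, all of them are within $\epsilon N$ of their means for all $t<J$. On this event, $U_1^m(t)/(\gamma_mN)=a_m^*+O(\epsilon)$. Moreover, $U_j^m=\min\{R_j^m,U_1^m\}$ for $j\le L-1$.

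The errors $d_j(t)=|R_j^m(t)/(\gamma_mN)-r_j^m(a_m^*)|$ therefore satisfy
\[
d_1(t)=0,\qquad d_j(0)=O(\epsilon),\qquad d_{j+1}(t+1)\le d_j(t)+O(\epsilon).
\]
So $d_j(t)=O(\epsilon)$ for all $j\le L$ and $t<J$. By regularity, $0<a_m^*<r_{i_*}^m(a_m^*)$, and $r_{i_*+1}^m(a_m^*)<a_m^*$ if $i_*\le L-2$. For small $\epsilon$, this gives $H(t)<M<G(t)$.
\end{IEEEproof}

We divide time into cycles. A cycle first waits until $\bZ^N\in\Omega_\epsilon$. It then runs WI until $J$ slots have elapsed or one slot that is not normal has been completed. For the second claim, WI is used during the wait, whose conditional mean is at most $B=M_\epsilon$. For the first claim, the dedicated policy for $\ba^*$ is used instead. By (\ref{dedic}), each block of $L$ slots then ends in $\Omega_\epsilon$ with probability at least $1/2$, so we can take $B=2L$.

Conditionally on its past, a cycle has at most $B+1$ slots that are not normal in expectation. It lasts at least $J$ slots with conditional probability at least $1/2$. At most $\tau/J+1$ cycles of that length start before time $\tau$. Hence, the expected number of cycles that start before $\tau$ is at most $2(\tau/J+1)$. The long-run fraction of slots that are not normal is thus at most $b=2(B+1)/J$.

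It remains to show that the truncated cost is $C_L^{RP}+O(b)$. In a normal slot, exactly $M$ users are scheduled, and the following holds.
\begin{itemize}
\item For $k\ne m$ with $l=l_k(W^*)$ finite, $U_j=U_1$ for $j\le l$ and $U_j=R_j$ for $j\ge l$.
\item For $k\ne m$ with $l_k(W^*)=\infty$, $U_j=0$ for all $j$.
\item For class $m$, $U_j=U_1$ for $j\le i_*$ and $U_j=R_j$ for $i_*<j\le L-1$.
\end{itemize}
Over all sufficiently long horizons, the same identities hold for the averages, up to $O(b)$. In the first case, (\ref{avg}) gives $\bar a=\bar r_l+O(b)=1-(l-1)p\bar a+O(b)$. So $\bar a_k=a_k^*+O(b)$ for all $k\ne m$, and the budget gives the same for $k=m$. In all cases, $\bar u_j=\min\{\bar r_j,\bar a\}+O(b)$ for $j\le L-1$. By (\ref{avg}), $\bar r_j^k=r_j^k(a_k^*)+O(b)$ for $j\le L$. The proposition follows with any $c<\epsilon^2$.

\section{Proof of Theorem \ref{thm:blow}}\label{app:blow}
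The first two cases follow from Theorem \ref{thm:tradeoff} and Proposition \ref{prop:exp}. In the third case, $W^*=\Wb$, so $m=K$. Consider the user of class $K$ that comes last in the tie-breaking order. Its index never exceeds $W^*$. In a normal slot, $G(t)>M$, so at least $M$ other users have priority over it. Its long-run attempt rate is therefore at most $e^{-c'N}$, where $c'$ is the constant of Proposition \ref{prop:exp}. By (\ref{dom}) for a single user and (\ref{inv}), its average true age is at least $e^{c'N}/2$. Hence, $C_\infty^{WI,N}\ge e^{c'N}/(2N)$.

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}
Since $\kappa<1$, we have $a_k^*\ge1/T_k(L-1)$ for all $k$. Consequently, $r_{L-1}^k(a_k^*)\le a_k^*$, and
\begin{equation}\label{geo}
r_{j+1}^k(a_k^*)=q_kr_j^k(a_k^*)\qquad(j\ge L-1).
\end{equation}
We call a slot \emph{deficient} if some user of age at least $L-1$ is left idle in it. We start with two lemmas that hold for any policy.
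\begin{lemma}\label{lem:stab}
Suppose that the expected average truncated age over a window of $\tau$ slots is at most $C_L^{RP}+\delta$, where $\delta\ge1/\tau$. Then, for all $k$ and $j$,
\[
\bar r_{L-1}^k-\bar u_{L-1}^k=O(\delta),\qquad\bar r_j^k=r_j^k(a_k^*)+O(j\delta).
\]
\end{lemma}
\begin{IEEEproof}
By (\ref{dom}), $\Phi_L(\bar\ba)\le C_L^{RP}+O(\delta)$. A convex piecewise affine function on a polytope grows at least linearly away from a unique minimizer. Hence, $\bar\ba=\ba^*+O(\delta)$. By (\ref{dom}) again, each difference $\bar r_j^k-r_j^k(a_k^*)$ with $j\le L$ is at least $-O(\delta)$. The sum of these differences with weights $\gamma_k$ is at most $\delta$, so each of them is $O(\delta)$.

Now (\ref{avg}) and (\ref{geo}) give $p\bar u_{L-1}=\bar r_{L-1}-\bar r_L+O(\delta)=p\bar r_{L-1}+O(\delta)$, which is the first claim. For $j\ge L-1$, we have $0\le\bar r_j-\bar u_j\le\bar r_{L-1}-\bar u_{L-1}$. So $\bar r_{j+1}=q\bar r_j+O(\delta)$, and (\ref{geo}) completes the proof.
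\end{IEEEproof}
\begin{lemma}\label{lem:tail}
Suppose that, after any history, the next $\tau$ slots include a non-deficient slot with probability at least $\theta$. Then, for every user, every $t$ and every integer $i\ge0$,
\[
\Pr(\Delta(t)\ge L+i\tau)\le(1-\theta p_K)^i .
\]
\end{lemma}
\begin{IEEEproof}
Consider a user of age at least $L$ at the start of a window. Unless it has already succeeded, it is scheduled in the first non-deficient slot. It therefore succeeds within the window with conditional probability at least $\theta p_K$. As $\Delta(0)\le L$, the event in question requires $t\ge i\tau$. It also requires $i$ consecutive windows, each begun at age at least $L$, without a success.
\end{IEEEproof}
Let $\pi_N$ be asymptotically optimal for the truncated age. Lemma \ref{lem:stab} applies over all long horizons, with $\delta=C_L^{\pi_N,N}-C_L^{RP}+1/N\to0$. It shows that $C_\infty^{\pi_N,N}\to\Phi_\infty(\ba^*)$, provided that
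\begin{equation}\label{ui}
\lim_{J\to\infty}\limsup_{N\to\infty}\limsup_{\tau\to\infty}\sum_{j\ge J}\bar r_{L+j}^k=0\qquad\text{for all }k.
\end{equation}
We verify (\ref{ui}) for the two policies in turn.

\emph{1) Whittle's index policy:} Fix a user and a window of $\tau$ slots, after any history. Let $l=l_k(W^*)\le L-1$. Let $X$ be the number of attempts that the user makes at ages at least $l$, and let $Y$ be the number of them that succeed, so that $\E Y=p_k\E X$. Each of these successes, except possibly the last, is followed within the window by $l-1$ slots of age below $l$. Thus, $X+(l-1)(Y-1)\le\tau$, and $\E X\le(\tau+l-1)/T_k(l)$.

Summing over the users, the expected number of attempts at an index above $W^*$ is at most $N(D(W^*)\tau+L)$. For $\tau=\lceil2L/\sigma\rceil$, this is at most $N\tau(\alpha-\sigma/2)$. In a deficient slot, an idle user has index at least $\Wb>W^*$, so all $\alpha N$ attempts are of this kind. By Markov's inequality, Lemma \ref{lem:tail} applies with $\theta=\sigma/2$.

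The resulting tail bound does not depend on $N$, which proves (\ref{ui}). It also gives
\[
\E\Delta(t)\le L+\frac{2\tau}{\sigma p_K}\le\frac{7L}{p_K\sigma^2}.
\]
Together with Propositions \ref{prop:rp} and \ref{prop:exp}, this proves the first and third claims.

\emph{2) Bellman policies:} We first show that $h(s')-h(s)\le L^2$ for all states $s,s'$. By iterating (\ref{bellman}), $h(s)+LC_L^{PP,N}$ is the optimal cost of an $L$-slot problem with terminal cost $h$. Starting from $s'$, one can make the decisions that are optimal from $s$, using the same channel outcomes. The two states coincide after $L$ slots, and their costs differ by at most $L$ per slot. This proves the bound.

By (\ref{bellman}) and Proposition \ref{prop:exp}, Lemma \ref{lem:stab} therefore applies from any state and for any $\tau$, with $\delta=e^{-cN}+L^2/\tau$. Its first claim shows that the expected number of deficient slots in the window is $O(N\tau e^{-cN}+N)$. This has two consequences for large $N$. First, the long-run fraction of deficient slots is $b=O(Ne^{-cN})$. Second, Lemma \ref{lem:tail} applies with windows of $N^2$ slots and $\theta=1/2$.

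Suppose that $\Delta(t)\ge L+j$. Then either one of the previous $j$ slots was deficient, or the user transmitted and failed in all of them. In the long run, this gives $\bar r_{L+j}^k\le q_k^j+jb$. We use this bound for $j<N^3$ and Lemma \ref{lem:tail} for larger $j$, and obtain
\[
\limsup_{\tau\to\infty}\sum_{j\ge J}\bar r_{L+j}^k\le\frac{q_k^J}{p_k}+N^6b+\frac{2N^2}{p_K}\Big(1-\frac{p_K}2\Big)^N .
\]
This proves (\ref{ui}), and hence the second claim.

\section{Proof of Theorem \ref{thm:price}}\label{app:price}
The proof reduces each of the two bounds to an inequality for one class, by choosing a suitable multiplier for the untruncated problem.

\subsection{Reduction to one class}
Since $\kappa<1$, we have $i_*\le L-2$, and $a_m^*$ is a convex combination of $1/T_m(i_*)$ and $1/T_m(i_*+1)$. The function $f_\infty^m$ is affine between these points. We can therefore split class $m$ into at most two groups, with thresholds $i_*$ and $i_*+1$, without changing the attempt rate or $\Phi_\infty(\ba^*)$. Every other class $k$ forms one group, with threshold $l_k(W^*)$.

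Each group now has a mass $\gamma$, a probability $p$ and a threshold $l\le L-1$, with $W_{l-1}\le W^*\le W_l$. We write $T=T(l)$ and $F(l)=f_\infty(1/T(l))$. By (\ref{finf}),
\[
F(l)=\frac{T+p+q/T}{2p},\qquad\sum\frac\gamma T=\alpha,\qquad\sum\gamma F(l)=\Phi_\infty(\ba^*),
\]
where the sums are over the groups. Let $\mu$ be the smallest value of $V_l$ over all groups. For each group,
\begin{equation}\label{mu}
W_{l-1}\le W^*\le\mu\le V_l,\qquad\mu\ge1 .
\end{equation}
For a multiplier $\nu$ and another threshold $l'\ge1$, let $T'=T(l')$ and $S=(q+2p\nu)/T$. A direct computation gives
\begin{equation}\label{loss}
\lambda:=\frac{F(l)-F(l')+\nu(1/T-1/T')}{F(l')}=\frac{(T-T')(T'-S)}{T'^2+pT'+q}.
\end{equation}
The last denominator is at least $1+T'^2$. In what follows, $j=|l-l'|$, $n=l-1\le L-2$ and $x=pn$, so that $T=1+x$.

\subsection{The bound $1/15$}
Take $\nu=6\mu/5$. We show below that $\lambda\le1/15$ for every $l'$. By affine interpolation, this gives
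\[
F(l)+\nu/T\le\tfrac{16}{15}f_\infty(a)+\nu a\qquad\text{for all }a\in(0,1].
\]
We give each group the rate of its class in a minimizer of $\Phi_\infty$, and sum over the groups. This yields $P\le16/15$. To bound $\lambda$, we may suppose that $\lambda>0$.

\emph{1) Case $l'>l$:} By (\ref{finf}) and (\ref{mu}), $2p\mu\le T(T+p)-q$, so $S\le\frac65(T+p)$. Write $T+p=ps$, where $s\ge2$. Then $T'=p(s+j-1)$ and $S-T'\le ps/5$. Hence,
\[
\lambda\le\frac{js/5}{(s+j-1)(s+j)}\le\frac1{15}.
\]
The last step uses $(s+j-1)(s+j)-3js=(s-j)^2+(s-1)(j-1)-1\ge0$. Indeed, the first term is at least $1$ if $j=1$, and the second is at least $1$ if $j\ge2$.

\emph{2) Case $l'<l$:} Here $S<T'<T$. If $n=1$, then $\mu\ge1$ gives $S\ge1=T'$, a contradiction. So $n\ge2$ and $p\le x/2$.

Let $\xi=(T-T')(T'-S)/(1+T'^2)\ge\lambda$. The polynomial $(1+\xi)X^2-(T+S)X+TS+\xi$ has the real root $T'$. Its discriminant is therefore non-negative, which gives
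\begin{equation}\label{disc}
\lambda\le\frac{(T-S)^2}{4(1+TS)}.
\end{equation}
Moreover, since $L-n\ge2$,
\begin{equation}\label{zlow}
2p\mu\ge2pW_n\ge p^2n(n-1)+2pn(1-q^2)=x^2+px(3-2p).
\end{equation}

Suppose that $x\ge1/2$. Then $x(3-2p)\ge1$. This is clear for $x\ge1$, and it follows from $p\le1/2$ otherwise. By (\ref{zlow}), $TS\ge1+1.2x^2$, so $0<T-S\le2x(1-x/10)/(1+x)$. We now use the two inequalities
\[
2+1.2x^2\ge\frac{(2+1.2x)^2}{3.2},\qquad(1+x)(2+1.2x)-7x\Big(1-\frac x{10}\Big)=1.9(x-1)^2+0.1>0,
\]
the first of which is the Cauchy--Schwarz inequality. With (\ref{disc}), they give
\[
\lambda\le\frac{x^2(1-x/10)^2}{(1+x)^2(2+1.2x^2)}\le\frac{3.2}{49}<\frac1{15}.
\]

Suppose that $x<1/2$. Then $3-2p\ge2$, and (\ref{zlow}) gives $TS\ge1+x^2-p(1-2x)\ge1+2x^2-x/2$. Hence,
\[
T-S\le\frac{5x/2-x^2}{1+x}\le\frac23 .
\]
We also have $TS\ge1$, because $\mu\ge1$. So (\ref{disc}) gives $\lambda\le1/18$.

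\subsection{The bound $c_*\kappa^2$}
If $\kappa\ge1/2$, then $c_*\kappa^2>1/15$ and there is nothing more to prove. Suppose that $\kappa<1/2$. Take $\nu=\mu$ and, in each group, let $l'$ be the first age with $V_{l'}\ge\mu$. Then $l'\le l$, and $1/T'$ minimizes $f_\infty(a)+\mu a$. Weak duality gives
\[
C_\infty^{RP}\ge\sum\gamma\Big[F(l')+\mu\Big(\frac1{T'}-\frac1T\Big)\Big]\ge\sum\gamma F(l').
\]
The first inequality yields $\Phi_\infty(\ba^*)-C_\infty^{RP}\le\sum\gamma\lambda F(l')$. By the second, it suffices to prove that $\lambda\le c_*\kappa^2$ in each group with $\lambda>0$.

Fix such a group, so that $j\ge1$. Let $d=V_n-\mu$ and $\eta=q^{L-n}$. By (\ref{index}) and (\ref{mu}), $d\le n\eta$. By (\ref{finf}), $S=T-p-2pd/T$, and (\ref{loss}) gives
\[
0<\lambda\le\frac{p^2j\,\big(2d/T-(j-1)\big)}{1+T'^2}.
\]
In particular, $d>0$. So $n\ge2$, because $V_1=1\le\mu$, and $\eta=e^{-y}$ for some $y\in(0,\infty)$. Let $x'=p(n-1)$.

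For $j=1$, we use $1+T'^2\ge2T'=2(1+x')$. For $j\ge2$, we use $1+T'^2\ge2$ and $j(2d/T-j+1)\le j(2d/T-j/2)\le2d^2/T^2$. This gives
\begin{equation}\label{two}
\lambda\le\frac{x^2\eta}{n(1+x)(1+x')}\quad\text{if }j=1,\qquad
\lambda\le\frac{x^2\eta^2}{(1+x)^2}\quad\text{if }j\ge2 .
\end{equation}
Next, $p(L-n)\le y$, since $p\le-\ln q$. Using $W^*\ge W_n$ and $p\ge p_K$, we get
\begin{equation}\label{kap}
\kappa\ge\frac{2pW_n}{pL\cdot p(L-1)}\ge\frac{x\,\big(x'+2(1-\eta)\big)}{(y+x)(y+x')}.
\end{equation}

\emph{1) Case $y\le1$:} Here $2(1-\eta)\ge y$, so (\ref{kap}) gives $x\le\kappa(x+y)$. It follows that $x/(1+x)\le\kappa$ and, as $\kappa<1/2$, that $x\le2\kappa y$. By (\ref{two}) and $n\ge2$,
\[
\lambda\le\kappa^2\max\{ye^{-y},2ye^{-2y}\}\le\kappa^2/e<c_*\kappa^2 .
\]

\emph{2) Case $y>1$:} We first show that $n\ge3$. If $n=2$, then $\mu<V_2=2+p\le3$. The minimum $\mu$ is thus attained by a group with threshold $1$ or $2$.
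\begin{itemize}
\item If that threshold is $1$, then $2(1-\eta)\le W_2\le\mu=1$. This contradicts $y>1$.
\item If it is $2$, that group has a success probability smaller than $p$. The index (\ref{index}) at age $2$ is strictly increasing in this probability. The index of that group at age $2$ is therefore below $W_2\le W^*$. This contradicts the fact that its threshold is $2$.
\end{itemize}
Hence, $n\ge3$ and $x'\le x\le3x'/2$. Below, we repeatedly bound a ratio of two sums by the larger of the two termwise ratios.

If $j\ge2$, then (\ref{two}) and (\ref{kap}) give
\[
\frac{\sqrt\lambda}\kappa\le\eta\cdot\frac{y+x}{1+x}\cdot\frac{y+x'}{2(1-\eta)+x'}\le\max\Big\{ye^{-y},\frac{y^2}{2(e^y-1)}\Big\}\le\frac12,
\]
where we used $e^y-1\ge y+y^2/2+y^3/6\ge y^2$. So $\lambda\le\kappa^2/4$.

If $j=1$, we use the Cauchy--Schwarz inequality $(y+x)^2\le(1+x)(y^2+x)$, and the same inequality for $x'$. Then (\ref{two}) and (\ref{kap}) give
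\[
\frac\lambda{\kappa^2}\le\frac\eta3\Big(\frac{y^2+3x'/2}{2(1-\eta)+x'}\Big)^2\le\max\Big\{\frac{y^4e^{-y}}{12(1-e^{-y})^2},\frac{3e^{-y}}4\Big\}\le c_* .
\]This completes the proof.

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}
\subsection{The constant $c_*$}
The construction makes the last case of Appendix \ref{app:price} tight. Let $\eta=e^{-y_*}<1/6$, and fix $p_1\in(1-3\eta,1)$. Take $\gamma_1=\gamma_2=1/2$ and $\alpha=3/4$. Let $L\to\infty$, and choose $p_2=p$ so that $pL\to y_*$. By avoiding finitely many values of $p$ for each $L$, we ensure that the two classes share no index.

\emph{1) The price:} We have $W_2^1\to2+p_1$, and $W_i^2\to i(1-\eta)$ for each fixed $i$. Hence, $W_3^2<W_2^1<W_4^2$ for large $L$. Moreover, $1/T_1(3)<1/2<1/T_1(2)$, because $1/2<p_1<1$. It follows that the cap is regular, with
\[
W^*=W_2^1,\qquad a_2^*=\frac1{1+3p},\qquad a_1^*=\frac32-a_2^*,\qquad\kappa\sim\frac{2(2+p_1)p}{y_*^2}.
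\]
Compare $\ba^*$ with the feasible vector given by $a_2'=1/(1+2p)$ and $a_1'=3/2-a_2'$. By (\ref{finf}), $\Phi_\infty(\ba')\sim1/(2p)$, and
\[
\Phi_\infty(\ba^*)-\Phi_\infty(\ba')=\frac12\,(V_3^2-V_2^1)(a_2'-a_2^*)\sim\frac{(1-p_1)p}2 .
\]
Therefore,
\[
\liminf_{L\to\infty}\frac{P-1}{\kappa^2}\ge\frac{(1-p_1)y_*^4}{4(2+p_1)^2}.
\]
As $p_1$ decreases to $1-3\eta$, the right-hand side tends to $y_*^4\eta/(12(1-\eta)^2)=c_*$.

\emph{2) The recurrence assumption:} Fix $p_1$ and a large $L$. Under WI, the conditional mean of $\bZ^N(t+1)$ is a Lipschitz function of $\bZ^N(t)$, which defines the fluid model. In this model, let $\rho_j^k(t)$ be the proportion of class $k$ with age at least $j$, and let $u_k(t)$ be its scheduled proportion. Then $u_1+u_2=3/2$, $\rho_1^k=1$, and
\begin{equation}\label{fluid}
\rho_{j+1}^k(t+1)=\rho_j^k(t)-p_k\min\{\rho_j^k(t),u_k(t)\}\qquad(j\le L-1).
\end{equation}
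Consider any initial state. Since $u_1\ge1/2$, we have $\rho_3^1(t)\le1-p_1<u_1(t)$ for $t\ge2$. Some users with index at most $W^*$ are thus scheduled, and so all users with a larger index are scheduled. For $t\ge3$, this gives $u_2(t)\ge\rho_4^2(t)\ge1-3p$, that is, $u_1(t)\le1/2+3p$.

As $p$ is small and $p_1<1$, it follows that for $t\ge4$,
\[
\rho_2^1(t)\ge1-p_1(1/2+3p)>u_1(t).
\]
Some users with index at least $W^*$ are thus idle, and so all users with a smaller index are idle.

From slot $4$ on, class $2$ therefore follows the threshold $4$. Its finite Markov chain is in state $L$ after $L$ steps with probability at least $q_2^L>0$, from any state. Hence, its distribution converges to the invariant one, uniformly in the initial state. Then $u_1(t)\to a_1^*$, and (\ref{fluid}) gives $\rho_j^1(t)\to r_j^1(a_1^*)$ by induction on $j$.

For each $\epsilon$, there is thus a time $\tau$ at which every fluid trajectory is in $\Omega_{\epsilon/2}$. The one-step conditional variance of $\bZ^N$ is $O(1/N)$. So, for large $N$, $\bZ^N(\tau)\in\Omega_\epsilon$ with probability at least $1/2$, from any state. Assumption \ref{ass} holds with $M_\epsilon=2\tau$, and Theorem \ref{thm:limit} completes the proof of the first claim.

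\subsection{The constant $1/22$}
Take
\[
L=17,\qquad(p_1,p_2)=\Big(1,\frac2{45}\Big),\qquad(\gamma_1,\gamma_2)=\Big(\frac9{13},\frac4{13}\Big),\qquad\alpha=\frac{27}{65}.
\]
By (\ref{index}),
\[
W_2^1=3<W_{15}^2=\frac{806}{135}<W_3^1=6<W_{16}^2=\Wb=\frac{272}{45}.
\]
The thresholds $3$ and $16$ give the rates $1/3$ and $3/5$, which use exactly the budget $\alpha$. So $\ba^*=(1/3,3/5)$, and (\ref{finf}) gives
\[
13\,\Phi_\infty(\ba^*)=9\cdot2+4\cdot25.7=120.8 .
\]
The vector $\ba'=(1/4,63/80)$ is also feasible. Its second coordinate lies between $1/T_2(8)$ and $1/T_2(7)$, so
\[
13\,\Phi_\infty(\ba')=9\cdot2.5+4\cdot23.2525=115.51 .
\]
Hence, $P\ge120.8/115.51>1.0457>1+1/22$.

Finally, replace $\alpha$ by a slightly smaller rational number. Then $W^*=6<\Wb$, so the cap is regular and $\kappa<1$. The solution $\ba^*$ changes only slightly, and $\ba'$ can be scaled down slightly to remain feasible. The strict inequality $P>1+1/22$ persists by continuity.
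\end{document}
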